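\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Prb}{Problem}
\newtheorem{Rem}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\nl}{\mathcal{L}}

\title{Sharp Penalty and Rate Bounds for\\ Proximal Point Distributed State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fabris, Michieletto and Cenedese proposed a Proximal Point scheme for estimating the states of a network from relative measurements. They bounded its optimal penalty and convergence rate through the extreme nonzero eigenvalues of the normalized Laplacian and the extreme degrees. This work improves those bounds for connected, non-complete, unweighted graphs. First, the set of optimal penalties and rates compatible with the two eigenvalues and the degree ratio is determined exactly, up to scaling of the degrees and limits of graphs. Second, the maximum degree in the penalty bound is replaced by $16$ times the square of the maximum average degree, and the exponent two is shown to be optimal. Third, the optimal relaxation time is proved to exceed the inverse spectral gap by at most $1$ on trees, by at most $2$ on planar graphs, and by at most a factor $1+\sqrt n/2$ on $n$ nodes. The first and the last of these three estimates are asymptotically attained.
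\end{abstract}

\section{Introduction}

Clock synchronization, sensor localization and camera calibration share a common structure: each device holds an unknown state and can measure only how it differs from the states of nearby devices. In large networks the least-squares estimate is computed by local iterations. Their speed depends on the topology and on the tuning of a few parameters.

Several aspects of this dependence have been studied. In \citep{BH09} the estimation error is related to the structure of the measurement graph, while in \citep{CTCS14} an asynchronous algorithm is analyzed. The starting point here is \citep{FMC20}, where a Proximal Point (PP) scheme with one penalty $\rho\geq0$ is introduced. Let $\varsigma$ be the mean of the extreme nonzero eigenvalues of the normalized Laplacian, and let $d_m,d_M$ be the minimum and maximum degrees. The main result of that paper states that, if $\varsigma>1$, the optimal penalty satisfies
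\begin{equation}\label{eq:old}
2(\varsigma-1)d_m\leq\rho^\star\leq2(\varsigma-1)d_M,
\end{equation}
and it deduces bounds on the optimal rate. In \citep{FMC22}, negative penalties are allowed and the interval is extended to $\varsigma<1$; node-dependent parameters are also considered and tuned heuristically. The same matrix appears in graph learning, where self-loops are known to shrink the spectrum \citep{Wu19} and the resulting estimates again involve $d_M$ \citep{BD25}. To our knowledge, \eqref{eq:old} has not been tightened. It says little about networks with hubs: on the star with $n$ nodes it gives $1\leq\rho^\star\leq n-1$, although $\rho^\star<2$.

This work makes three contributions, all for connected, non-complete, unweighted graphs. The first is a complete description, up to limits of graphs, of what the two eigenvalues and the ratio $d_M/d_m$ imply about $\rho^\star/d_m$ and the optimal rate (Thm.~\ref{thm:region}). Both rate bounds of \citep{FMC20} are thereby strictly improved on every nonregular graph with $\varsigma>1$. The second removes the maximum degree from \eqref{eq:old}. If no subgraph has more than $\gamma$ edges per node, then
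\[
2|\varsigma-1|\,d_m\leq|\rho^\star|\leq2|\varsigma-1|\cdot64\gamma^2,
\]
and the order $\gamma^2$ is optimal (Thm.~\ref{thm:penalty} and Prop.~\ref{prop:square}). Hence the two eigenvalues determine $\rho^\star$ up to a constant factor on any family with bounded $\gamma$. The third contribution removes the maximum degree from the rate bound. A multiplicative loss $d_M/d_m$ in the relaxation time is replaced by an additive loss of at most $\max(1,\gamma/d_m)$, and the worst multiplicative loss on $n$ nodes is shown to be asymptotically $\sqrt n/2$ (Thm.~\ref{thm:rate} and Prop.~\ref{prop:rate}).

The network model is set out in Sec.~\ref{sec:problem}, and Sec.~\ref{sec:scheme} recalls the PP scheme with its known guarantees. The new bounds are proved in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:examples} contains a numerical comparison and the extremal topologies, and Sec.~\ref{sec:conclusions} closes with open questions.

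\section{The State Estimation Problem}\label{sec:problem}

This section fixes the graph notation and states the estimation task.

\subsection{Network Model}

The network is a simple, undirected, connected graph $\G=(\mathcal V,\mathcal E)$ on $n$ nodes. \emph{Throughout, $\G$ is not complete}; for complete graphs it is shown in \citep{FMC20} that $\rho^\star=2$ and that the optimal rate is zero. Node $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $\kappa=d_M/d_m$ is the \emph{degree ratio}. The adjacency, degree and Laplacian matrices are $\A$, $\D$ and $\Lap=\D-\A$. The normalized Laplacian $\nl=\D^{-1/2}\Lap\D^{-1/2}$ has eigenvalues $0=\lambda_0^\nl<\lambda_1^\nl\leq\dots\leq\lambda_{n-1}^\nl\leq2$. Set
\[
\alpha=1-\lambda_1^\nl,\qquad \beta=\lambda_{n-1}^\nl-1,\qquad\text{so that}\qquad 2(\varsigma-1)=\beta-\alpha.
\]

The \emph{density} $\gamma$ is the maximum of $|\mathcal E(\mathcal H)|/|\mathcal V(\mathcal H)|$ over the nonempty subgraphs $\mathcal H$ of $\G$. Thus $2\gamma$ is the maximum average degree, and $d_m\leq2\gamma\leq d_M$. The \emph{bipartite density} $\gamma_b\leq\gamma$ is the same maximum over bipartite subgraphs, not necessarily induced. One has $\gamma_b<1$ for trees, $\gamma_b<2$ for planar graphs, and $\gamma_b\leq n/4$ always.

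\subsection{Problem Statement}

For each $j\in\mathcal N_i$, agent $i$ holds a noisy measurement $\tilde x_{ij}$ of the state difference $x_j-x_i$.

\begin{Prb}\label{prb}
Find $\x\in\mathbb R^n$ minimizing $\frac12\sum_{i}\sum_{j\in\mathcal N_i}(x_i-x_j+\tilde x_{ij})^2$.
\end{Prb}

The minimizers are the solutions of $2\Lap\x=\tilde\x$, where $\tilde x_i=\sum_{j\in\mathcal N_i}(\tilde x_{ji}-\tilde x_{ij})$.

\section{The Distributed PP Scheme}\label{sec:scheme}

This section recalls the iteration of \citep{FMC20} and the bounds to be improved.

\subsection{Update Rule}

Write $t=\rho/2$ and $\W_t=\D+t\I$. Any $t>-d_m$ is allowed, so that $\W_t$ is positive definite. The scheme is
\[
\Sigma_\rho:\quad \x(k+1)=\F_\rho\x(k)+\tfrac12\W_t^{-1}\tilde\x,\qquad
\F_\rho=\W_t^{-1}(\A+t\I)=\I-\W_t^{-1}\Lap .
\]
Its fixed points are the solutions of Problem~\ref{prb}. The matrix $\F_\rho$ is similar to the symmetric matrix $\Sm_t=\W_t^{-1/2}(\A+t\I)\W_t^{-1/2}$, and its eigenvalues are denoted by $1=\lambda_0(t)>\lambda_1(t)\geq\dots\geq\lambda_{n-1}(t)$. The \emph{convergence rate} is $\max\{\lambda_1(t),-\lambda_{n-1}(t)\}$. Since $\lambda_1(0)=\alpha$ and $\lambda_{n-1}(0)=-\beta$, the rate without penalty is $r_0=\max(\alpha,\beta)$.

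The rate has a unique minimizer $t^\star=\rho^\star/2$ (see Sec.~\ref{sec:spectral}). Its minimum is denoted by $r^\star$, and
\[
T^\star=\frac1{1-r^\star},\qquad T_\nl=\frac1{\lambda_1^\nl}=\frac1{1-\alpha}
\]
are the optimal \emph{relaxation time} and the inverse spectral gap. If $\beta>\alpha$, then $\rho^\star$ is positive and is the optimum of \citep{FMC20}. If $\beta\leq\alpha$, the best nonnegative penalty is zero, and $\rho^\star\leq0$.

\subsection{Known Bounds}

Let $\beta>\alpha$, and put $\underline t=(\beta-\alpha)d_m/2$ and $\overline t=(\beta-\alpha)d_M/2$. The results of \citep{FMC20} read $\underline t\leq t^\star\leq\overline t$ and
\begin{equation}\label{eq:oldrate}
\max\left\{\frac{\beta d_m-\overline t}{d_m+\overline t},\frac{\alpha d_M+\underline t}{d_M+\underline t}\right\}\leq r^\star\leq
\max\left\{\frac{\beta d_M-\underline t}{d_M+\underline t},\frac{\alpha d_m+\overline t}{d_m+\overline t}\right\}.
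\end{equation}
On a bipartite graph, where $\beta=1$, the upper bound yields nothing better than $T^\star\leq\kappa T_\nl+1/2$.

\section{Convergence Analysis}\label{sec:analysis}

Four spectral lemmas are established first. They are then applied to the optimal penalty and rate.

\subsection{Spectral Properties of $\F_\rho$}\label{sec:spectral}

The first lemma restates the eigenvalue comparison of \citep{FMC20,FMC22}. A short proof is included.

\begin{Lem}\label{lem:mono}
For $i\geq1$, the function $\lambda_i$ is continuous and strictly increasing on $(-d_m,\infty)$. For each $t$ there is $d\in[d_m,d_M]$ such that $1-\lambda_i(t)=(1-\lambda_i(0))\,d/(d+t)$.
\end{Lem}

\begin{proof}
The numbers $1-\lambda_i(t)>0$ are the Courant--Fischer values of $\x^\top\Lap\x/\x^\top\W_t\x$, and they depend continuously on $t$. If $t'>t$, then $\W_{t'}\succeq c\W_t$ for some $c>1$, which gives strict monotonicity. The ratio $\x^\top\D\x/\x^\top\W_t\x$ lies between $d_m/(d_m+t)$ and $d_M/(d_M+t)$. Hence so does $(1-\lambda_i(t))/(1-\lambda_i(0))$.
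\end{proof}

The next lemma adapts the classical bound of the algebraic connectivity by the minimum degree \citep{Fie73}.

\begin{Lem}\label{lem:fiedler}
For every $t>-d_m$, it holds that $\lambda_{n-1}(t)\leq t/(d_m+t)\leq\lambda_1(t)$.
\end{Lem}

\begin{proof}
Let node $i$ have degree $d_m$. The $i$-th diagonal entry of $\Sm_t$ is $t/(d_m+t)$, which proves the first inequality. The set $Z=\mathcal V\setminus(\mathcal N_i\cup\{i\})$ is nonempty because $\G$ is not complete. Every edge leaving $Z$ ends in $\mathcal N_i$, so its indicator vector satisfies
\[
\mathbf 1_Z^\top\Lap\mathbf 1_Z\leq d_m|Z|,\qquad \mathbf 1_Z^\top\W_t\mathbf 1_Z\geq(d_m+t)|Z|.
\]
The coordinate vector $\mathbf e_i$ and $\mathbf 1_Z$ are orthogonal with respect to both $\Lap$ and $\W_t$. Thus $\x^\top\Lap\x/\x^\top\W_t\x\leq d_m/(d_m+t)$ on their two-dimensional span, and the second inequality follows.
\end{proof}

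In particular $0\leq\alpha<1$. Also $0<\beta\leq1$, since $\F_0$ has zero trace. By the two lemmas, $\lambda_1+\lambda_{n-1}$ increases strictly from $-\infty$ to $2$. Its only zero is the unique minimizer $t^\star$, which therefore has the sign of $\beta-\alpha$, and
\begin{equation}\label{eq:balance}
r^\star=\lambda_1(t^\star)=-\lambda_{n-1}(t^\star),\qquad |t^\star|\leq r^\star(d_m+t^\star).
\end{equation}
If $\alpha\neq\beta$, then $r^\star$ lies strictly between $\alpha$ and $\beta$. In all cases $0<r^\star<1$.

The third lemma controls the negative spectrum through the density. The use of orientations for spectral bounds is due to \citet{Hay06}; see also \citep{DM10}. Form inequalities of the same type are obtained in \citep{BGK15}.

\begin{Lem}\label{lem:orient}
Let $\|\x\|=1$, $P=-\x^\top\A\x$ and $Q=\x^\top\D\x$. Then
\[
P\leq\theta Q+(\theta^{-1}-\theta)\gamma_b\quad\text{for all }\theta\in(0,1],\qquad\text{and}\qquad P\leq2\sqrt{\gamma_bQ}.
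\]
\end{Lem}

\begin{proof}
The edges with $x_ix_j<0$ form a bipartite subgraph $\mathcal H$. By \citep{Hak65}, a multigraph has an orientation with out-degrees at most an integer $u$ if every node set $Z$ spans at most $u|Z|$ edges. Write $\gamma_b=u/v$ with positive integers $u,v$, and apply this result to $\mathcal H$ with each edge repeated $v$ times. This gives weights $\omega_{ij}\geq0$ on the edges of $\mathcal H$ with $\omega_{ij}+\omega_{ji}=1$ and $\sum_j\omega_{ij}\leq\gamma_b$. On each such edge,
\[
2|x_ix_j|\leq\omega_{ij}(\theta^{-1}x_i^2+\theta x_j^2)+\omega_{ji}(\theta^{-1}x_j^2+\theta x_i^2).
\]
The coefficient of $x_i^2$ is $\theta+(\theta^{-1}-\theta)\omega_{ij}$. Edges outside $\mathcal H$ contribute nonpositively to $P$, so summation proves the first bound. For the second, take $\theta=\sqrt{\gamma_b/Q}$ if $Q\geq\gamma_b$, and use $P\leq Q$ otherwise.
\end{proof}

The last lemma is a crude bound of Alon--Boppana type. Better constants are available for bounded degrees \citep{Rah16}, but here arbitrarily large hubs must be allowed.

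\begin{Lem}\label{lem:ab}
If $n>64\gamma^2$, then $r_0^2\geq1/(8\gamma)$.
\end{Lem}

\begin{proof}
Connectedness gives $\gamma\geq1-1/n\geq1/2$, so $n>16$ and $\gamma\geq3/4$. Hence $\varepsilon=(8\gamma)^{-1/2}$ satisfies $\varepsilon\leq6^{-1/2}<\sqrt2-1$.

Let $V=\sum_id_i\leq2\gamma n$ and $\pi_i=d_i/V$. The matrix $\Sm_0$ has the unit eigenvector $(\sqrt{\pi_i})_i$ with eigenvalue $1$, and has norm $r_0$ on its orthogonal complement. Therefore
\[
\sum_{j\in\mathcal N_i}\frac1{d_id_j}=\|\Sm_0\mathbf e_i\|^2\leq\pi_i+r_0^2 .
\]
Multiplying by $\pi_i$ and summing gives $n/V\leq\sum_i\pi_i^2+r_0^2$. Let $Z=\{i:d_i>n/4\}$ and $\sigma=\sum_{i\in Z}\pi_i$. Since $\sum_i\pi_i^2\leq n/(4V)+\sigma^2$,
\begin{equation}\label{eq:ab}
3\varepsilon^2\leq\frac{3n}{4V}\leq r_0^2+\sigma^2 .
\end{equation}
If $Z$ is nonempty, the unit vector $\mathbf y=\D^{1/2}\mathbf 1_Z/\sqrt{\sigma V}$ has component $\sqrt\sigma$ along the eigenvector above, so
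\[
\sigma-r_0\leq\mathbf y^\top\Sm_0\mathbf y=\frac{\mathbf 1_Z^\top\A\mathbf 1_Z}{\sum_{i\in Z}d_i}\leq\frac{2\gamma|Z|}{n|Z|/4}<\varepsilon^2 .
\]
Thus $\sigma\leq r_0+\varepsilon^2$, which also holds if $Z$ is empty. If $r_0<\varepsilon$, the right side of \eqref{eq:ab} is less than $\varepsilon^2+\varepsilon^2(1+\varepsilon)^2<3\varepsilon^2$, a contradiction.
\end{proof}

\subsection{The Attainable Penalties and Rates}

The analysis of $\Sigma_\rho$ proceeds in three steps. Thm.~\ref{thm:region} extracts all the information contained in $(\alpha,\beta,\kappa)$. Thm.~\ref{thm:penalty} and Thm.~\ref{thm:rate} then go beyond it, for the penalty and the rate respectively, by using the density.

For real numbers $0\leq\alpha<1$, $0<\beta\leq1$ and $\kappa\geq1$, define
\[
f(r)=\frac{r-\alpha}{1-r},\qquad g(r)=\frac{\beta-r}{1+r}.
\]
Let $\mathcal R(\alpha,\beta,\kappa)$ be the set of pairs $(\tau,r)\in\mathbb R\times(0,1)$ such that
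\begin{equation}\label{eq:region}
|\tau|\leq r(1+\tau)\qquad\text{and}\qquad\tau=p\,f(r)=q\,g(r)\quad\text{for some }p,q\in[1,\kappa].
\end{equation}
The inequality forces $\tau>-1$. The two equations are equivalent to
\begin{equation}\label{eq:modes}
r=\frac{\alpha p+\tau}{p+\tau}=\frac{\beta q-\tau}{q+\tau},
\end{equation}
and they imply
\begin{equation}\label{eq:harmonic}
\tau\left(\frac{1-r}p+\frac{1+r}q\right)=\beta-\alpha .
\end{equation}

The constructions use the following consequence of the theorem of \citet{Fri08}. For every even $c\geq4$ and every sufficiently large $N$, there is a simple $c$-regular graph on $N$ nodes whose adjacency matrix has norm at most $2\sqrt c$ on zero-sum vectors. Such a graph is called a \emph{$c$-expander}.

\begin{Thm}\label{thm:region}
\leavevmode
\begin{itemize}
\item[(i)] Every connected non-complete graph satisfies $(t^\star/d_m,r^\star)\in\mathcal R(\alpha,\beta,\kappa)$.
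\item[(ii)] Conversely, let $0\leq\alpha<1$, $0<\beta\leq1$, $\kappa\geq1$ and $(\tau,r)\in\mathcal R(\alpha,\beta,\kappa)$. There is a sequence of connected non-complete graphs along which
\[
\left(1-\lambda_1^\nl,\ \lambda_{n-1}^\nl-1,\ d_M/d_m,\ t^\star/d_m,\ r^\star\right)\longrightarrow(\alpha,\beta,\kappa,\tau,r).
\]
\end{itemize}
\end{Thm}

\begin{proof}
(i) The inequality in \eqref{eq:region} is part of \eqref{eq:balance}. Equations \eqref{eq:modes} follow from \eqref{eq:balance} and Lem.~\ref{lem:mono} with $i=1$ and $i=n-1$.

(ii) Take $p,q$ as in \eqref{eq:region}, and let the integer $h$ tend to infinity. The idea is to place the two extreme eigenvectors on separate parts of the graph, of degrees about $ph$ and $qh$.

Choose even integers $c_\pm=(1\pm\beta)qh/2+O(1)$ with $c_\pm\geq4$. Let $\A_\pm$ be the adjacency matrices of $c_\pm$-expanders on a common set of $N$ nodes, with $N$ sufficiently large in terms of $h$. The \emph{core} is the graph with adjacency matrix
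\[
\begin{bmatrix}\A_-&\A_+\\ \A_+&\A_-\end{bmatrix}.
\]
It is regular of degree $qh+O(1)$, and its eigenvalues are those of $\A_-+\A_+$ and $\A_--\A_+$. One of them is $qh+O(1)$, one is $-\beta qh+O(1)$, and the rest are $O(\sqrt h)$. In particular, the core is connected for large $h$.

Add a clique on $\lfloor\alpha ph\rfloor+1$ nodes and two single nodes. Join them to the core so that the clique nodes have degree $\lceil ph\rceil$ and the single nodes have degrees $h$ and $\lceil\kappa h\rceil$, using each core node at most once. The resulting graph is connected and non-complete, with $d_m/h\to1$ and $d_M/h\to\kappa$. The joining edges form disjoint stars with $O(h)$ leaves each, so their adjacency matrix has norm $O(\sqrt h)$.

Up to an error $O(h^{-1/2})$ in operator norm, $\D/h$ is therefore equal to $q,p,1,\kappa$ times the identity on the four parts, and $\A/h$ is block diagonal. Its core block has eigenvalues $q$ and $-\beta q$, its clique block has the eigenvalue $\alpha p$, and all remaining eigenvalues are zero. Apply Weyl's inequality to $\Sm_{hz}$. Locally uniformly in $z>-1$, the eigenvalues $\lambda_1(hz)$ and $\lambda_{n-1}(hz)$ converge to the maximum $M(z)$ and the minimum $m(z)$ of the list
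\[
\frac{\alpha p+z}{p+z},\qquad\frac{z-\beta q}{q+z},\qquad\frac z{d+z}\quad(d\in\{q,p,1,\kappa\}).
\]
At $z=0$ this gives $M(0)=\alpha$ and $m(0)=-\beta$. At $z=\tau$ the first two entries are $r$ and $-r$ by \eqref{eq:modes}, and the others have modulus at most $|\tau|/(1+\tau)\leq r$. Thus the continuous, strictly increasing function $M+m$ vanishes at $\tau$. It follows that $t^\star/h\to\tau$ and $r^\star\to M(\tau)=r$.
\end{proof}

The projections of $\mathcal R$ can be written explicitly. For $\alpha\neq\beta$ and $z>0$, let $R(\alpha,\beta,z)$ be the unique solution of $f(r)=zg(r)$ between $\alpha$ and $\beta$, that is, of
\[
(r-\alpha)(1+r)=z(\beta-r)(1-r).
\]

\begin{Cor}\label{cor}
If $\beta>\alpha$ and $R_+=R(0,\beta,\kappa)$, then
\begin{gather*}
\max\left\{R(\alpha,\beta,\kappa^{-1}),\frac\beta{2+\beta}\right\}\leq r^\star\leq R(\alpha,\beta,\kappa),\\
\beta-\alpha\leq\frac{\rho^\star}{d_m}\leq\min\left\{(\beta-\alpha)\kappa,\frac{2R_+}{1-R_+}\right\}.
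\end{gather*}
If $\alpha>\beta$ and $R_-=R(\alpha,0,\kappa^{-1})$, then
\begin{gather*}
\max\left\{R(\alpha,\beta,\kappa),\frac\alpha{2-\alpha}\right\}\leq r^\star\leq R(\alpha,\beta,\kappa^{-1}),\\
\alpha-\beta\leq-\frac{\rho^\star}{d_m}\leq\min\left\{(\alpha-\beta)\kappa,\frac{2R_-}{1+R_-}\right\}.
\end{gather*}
No valid bound that is a continuous function of $(\alpha,\beta,\kappa)$ improves any of these eight bounds at any point.
\end{Cor}

\begin{proof}
In \eqref{eq:region}, $f(r)$ and $g(r)$ have the same sign, so $r$ lies strictly between $\alpha$ and $\beta$. On that interval one of $|f|,|g|$ increases from zero and the other decreases to zero. Call them $u$ and $v$, respectively. Put $w(r)=r/(1-r)$ if $\beta>\alpha$, and $w(r)=r/(1+r)$ otherwise. Then $w$ is increasing, $w\geq u$, and \eqref{eq:region} says that $\tau$ has the sign of $\beta-\alpha$ and
\[
\max(u,v)\leq|\tau|\leq\min(\kappa u,\kappa v,w).
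\]
Such a $\tau$ exists exactly when $\kappa^{-1}\leq u/v\leq\kappa$ and $v\leq w$. These conditions give the stated intervals for $r$.

The least value of $|\tau|$ occurs where $u=v=|\beta-\alpha|/2$. The greatest occurs where the increasing function $\min(\kappa u,w)$ meets the decreasing function $\kappa v$. Both points are feasible because $w\geq u$. The greatest value is thus the smaller of the values of $\kappa v$ at the solutions of $u=v$ and of $w=\kappa v$ in $(0,r_0)$. The latter solution is $R_\pm$. Validity and optimality now follow from the two parts of Thm.~\ref{thm:region}.
\end{proof}

\begin{Rem}
For $\beta>\alpha$ and $\kappa>1$, both sides of \eqref{eq:oldrate} are strictly improved. Indeed, take $(p,q)=(1,\kappa)$ or $(\kappa,1)$, $r=R(\alpha,\beta,q/p)$ and $\tau=pf(r)$. By \eqref{eq:harmonic}, $\underline t<\tau d_m<\overline t$. The claim follows because the two expressions in \eqref{eq:modes} are strictly increasing and strictly decreasing in $\tau$, respectively.
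\end{Rem}

\subsection{Bounds Independent of the Maximum Degree}

The next result shows that hubs cannot inflate the optimal penalty of a sparse network.

\begin{Thm}\label{thm:penalty}
Every connected non-complete graph satisfies
\[
2|\varsigma-1|\,d_m\leq|\rho^\star|\leq2|\varsigma-1|\,\min\left\{d_M,\ \frac{8\gamma}{r_0^2},\ 64\gamma^2\right\}.
\]
\end{Thm}

\begin{proof}
The bounds with $d_m$ and $d_M$ follow from \eqref{eq:harmonic}. By Lem.~\ref{lem:ab}, either $d_M<n\leq64\gamma^2$ or $8\gamma/r_0^2\leq64\gamma^2$. Writing $t=t^\star$ and $r=r^\star$, it remains to prove
\begin{equation}\label{eq:goal}
|t|\leq4\gamma|\beta-\alpha|/r_0^2 .
\end{equation}
This is trivial if $\alpha=\beta$.

\emph{Case $\beta>\alpha$.} Here $t>0$ and $\alpha<r<\beta=r_0$. If $r<\beta/2$, then \eqref{eq:balance} gives
\[
t\leq\frac{d_mr}{1-r}\leq4\gamma r\leq4\gamma(\beta-r)\leq4\gamma(\beta-\alpha),
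\]
which suffices. Let now $r\geq\beta/2$. Take a unit eigenvector $\x$ of $\F_{\rho^\star}$ for the eigenvalue $-r$, with $P,Q$ as in Lem.~\ref{lem:orient}. From $(\A+t\I)\x=-r\W_t\x$ one obtains
\begin{equation}\label{eq:PQ}
(1+r)t=P-rQ .
\end{equation}
In particular $P>0$. Moreover $Q\geq P/\beta$ by the definition of $\beta$, and $Q\geq P^2/(4\gamma)$ by Lem.~\ref{lem:orient}. Set $P_0=4\gamma/\beta$. If $P\leq P_0$, then $P-rQ\leq P_0(1-r/\beta)$. If $P>P_0$, the same bound holds, because $P-rP^2/(4\gamma)$ is decreasing for $P\geq2\gamma/r$ and $P_0\geq2\gamma/r$. Hence $t\leq4\gamma(\beta-r)/\beta^2$, which gives \eqref{eq:goal}.

\emph{Case $\alpha>\beta$.} Here $t<0$ and $\beta<r<\alpha=r_0$. Take a unit vector with $\A\x=-\beta\D\x$. Then $P=\beta Q$, so $Q\leq4\gamma/\beta^2$ by Lem.~\ref{lem:orient}. Its Rayleigh quotient at $t$ satisfies $(t-\beta Q)/(Q+t)\geq-r$, whence
\[
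|t|\leq\frac{r-\beta}{1+r}\,Q\leq\frac{4\gamma(\alpha-\beta)}{(1+\alpha)\beta^2}.
\]
This proves \eqref{eq:goal} if $(1+\alpha)\beta^2\geq\alpha^2$. Otherwise
$2\alpha(1+\alpha)(\alpha-\beta)\geq(1+\alpha)(\alpha^2-\beta^2)>\alpha^3$, and \eqref{eq:balance} gives
\[
|t|\leq\frac{d_mr}{1+r}\leq\frac{2\gamma\alpha}{1+\alpha}\leq\frac{4\gamma(\alpha-\beta)}{\alpha}\leq\frac{4\gamma(\alpha-\beta)}{\alpha^2}.\qedhere
\]
\end{proof}

For the rate, only the case $\beta>\alpha$ needs attention, since otherwise $r^\star\leq\alpha$ and $T^\star\leq T_\nl$.

\begin{Thm}\label{thm:rate}
Let $\G$ be connected and non-complete with $\varsigma>1$, and let $\chi=\gamma_b/d_m$. Then
\begin{equation}\label{eq:sparse}
\rho^\star\leq2\sqrt{\gamma_b\,d_m},\qquad r^\star(r^\star-\alpha)\leq\chi(1-r^\star)^2,
\end{equation}
and
\begin{equation}\label{eq:time}
T_\nl<T^\star\leq\min\left\{T_\nl+\max(1,\chi),\ (1+\sqrt\chi)\,T_\nl\right\}.
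\end{equation}
Consequently, for any value of $\varsigma$, one has $T^\star\leq T_\nl+1$ on trees, $T^\star\leq T_\nl+2$ on planar graphs, and $T^\star\leq(1+\sqrt n/2)\,T_\nl$ in general.
\end{Thm}

\begin{proof}
Write $t=t^\star$ and $r=r^\star\in(\alpha,\beta)$. Identity \eqref{eq:PQ} holds for any unit eigenvector for $-r$, so Lem.~\ref{lem:orient} with $\theta=r$ gives $(1+r)t\leq\gamma_b(1-r^2)/r$. Together with Thm.~\ref{thm:region}(i), this yields
\[
d_mf(r)\leq t\leq\min\left\{\gamma_b\frac{1-r}r,\ d_m\frac r{1-r}\right\}.
\]
The product of the two upper bounds gives $t^2\leq\gamma_bd_m$. Comparing the lower bound with the first upper bound gives the second inequality in \eqref{eq:sparse}.

Next, $T^\star-T_\nl=f(r)T_\nl$ and $0<f(r)\leq t/d_m\leq\sqrt\chi$. Finally, let $\bar\chi=\max(1,\chi)$. Then
\[
r-\alpha=r(r-\alpha)+(1-r)(r-\alpha)\leq\bar\chi(1-r)^2+\bar\chi(1-r)(r-\alpha)=\bar\chi(1-r)(1-\alpha),
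\]
which is $T^\star-T_\nl\leq\bar\chi$. The last claims follow from $\chi\leq\gamma_b$.
\end{proof}

\begin{Rem}
Thm.~\ref{thm:rate} provides a tuning rule that needs no eigenvalues. With $t=d_m\chi^{1/4}$, the relaxation time is within a factor $1+\chi^{1/4}$ of the best one over $\rho\geq0$. Indeed, if $t\geq t^\star$, the rate is $\lambda_1(t)$ and Lem.~\ref{lem:mono} gives $1-\lambda_1(t)\geq(1-\alpha)/(1+\chi^{1/4})$, whereas no $\rho\geq0$ has rate below $\alpha$. If $t<t^\star$, the rate is $-\lambda_{n-1}(t)$, and $\D+\A\succeq0$ gives
\[
1+\lambda_{n-1}(t)=\min_{\|\x\|=1}\frac{\x^\top(\D+\A)\x+2t}{\x^\top\D\x+t}\geq\frac t{t^\star}(1-r^\star)\geq\chi^{-1/4}(1-r^\star).
\]
\end{Rem}

\section{Numerical Comparison and Extremal Topologies}\label{sec:examples}

This section evaluates the bounds on a benchmark and then shows that Thm.~\ref{thm:penalty} and Thm.~\ref{thm:rate} are sharp in the senses announced above.

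\subsection{Case Study: the Star}

The star on $36$ nodes is one of the test graphs in \citep{FMC20}. It has $\alpha=0$, $\beta=1$, $\kappa=35$ and $\chi=35/36$. The formulas give the following intervals, rounded outward.
\begin{center}
\begin{tabular}{l|c|c}
 & $\rho^\star$ & $r^\star$\\ \hline
Known bounds \eqref{eq:old} and \eqref{eq:oldrate} & $[1,\ 35]$ & $[0.014,\ 0.972]$\\
Cor.~\ref{cor} & $[1,\ 7.89]$ & $[0.333,\ 0.798]$\\
Cor.~\ref{cor} and Thm.~\ref{thm:rate} & $[1,\ 1.973]$ & $[0.333,\ 0.497]$\\ \hline
Value computed in \citep{FMC20} & $1.897$ & $0.487$
\end{tabular}
\end{center}

\subsection{Topologies with the Largest Penalty}

Regular graphs satisfy $\rho^\star=2(\varsigma-1)\cdot2\gamma$, which might suggest a bound linear in $\gamma$. The next result rules this out.

\begin{Prop}\label{prop:square}
For every sufficiently large integer $a$ and every odd $h\geq a$, there is a connected non-complete graph with $\varsigma>1$, $h/2\leq\gamma\leq17h$ and $r_0=(4+o(1))/\sqrt a$, such that
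\[
\frac{\rho^\star}{2(\varsigma-1)}\geq\frac{2ah}3\geq\frac\gamma{2r_0^2}.
\]
Here $o(1)$ refers to $a\to\infty$, uniformly in $h$. For $h=a$, the left side is at least $\gamma^2/434$.
\end{Prop}

\begin{proof}
Set $s=ah+1$ and $\ell=s-a-16h>0$, and let $N\geq h^2$ be a sufficiently large multiple of $a+1$. The graph has three classes of nodes:
\begin{itemize}
\item $U$, with $\ell N$ nodes, carries an $(h-1)$-expander;
\item $X$, with $N$ nodes, is a disjoint union of cliques on $a+1$ nodes;
\item $Y$, with $16h$ nodes, has no internal edges.
\end{itemize}
Join $X$ completely to $Y$. Join each node of $X$ to $\ell$ nodes of $U$, using each node of $U$ once. The degrees in $U,X,Y$ are $h,s,N$, so $\gamma\geq h/2$. Charge each edge meeting $U$ to an endpoint in $U$, and each other edge to an endpoint in $X$. No node is charged more than $17h$ times, so $\gamma\leq17h$.

Let $0\leq t\leq1/h$. The vectors constant on each class form an invariant subspace of $\F_\rho$, on which it acts as the stochastic matrix
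\[
\mathbf B_t=\begin{bmatrix}
\frac{h-1+t}{h+t}&\frac1{h+t}&0\\[3pt]
\frac\ell{s+t}&\frac{a+t}{s+t}&\frac{16h}{s+t}\\[3pt]
0&\frac N{N+t}&\frac t{N+t}
\end{bmatrix}.
\]
The two eigenvalues of $\mathbf B_t$ other than $1$ have sum
\[
\phi(t)=-\frac1{h+t}+\frac{a+t}{s+t}+\frac t{N+t}.
\]
One has $\phi(0)=-1/(hs)<0$. Also $\phi(1/h)>0$, because $(h+t)(a+t)>s+t$ at $t=1/h$. Moreover,
\begin{equation}\label{eq:slope}
0<\phi'(t)\leq\frac1{h^2}+\frac1s+\frac1N\leq\frac3{ah},
\end{equation}
so $|\phi(t)|\leq3/(ah^2)$. The last diagonal entry of $\mathbf B_t$ is at most $h^{-3}$, so the product of the two eigenvalues is $\det\mathbf B_t=-(16+o(1))/a$. They are therefore $\pm(4+o(1))/\sqrt a$.

The $\W_t$-orthogonal complement of this subspace is also invariant, and consists of the vectors with zero sum on each class. On such a vector, the edges between $X$ and $Y$ contribute nothing to $\x^\top\A\x$. The edges between $U$ and $X$ form disjoint stars with $\ell\leq s$ leaves. Thus
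\begin{align*}
|\x^\top(\A+t\I)\x|&\leq2\sqrt h\,\|\x_U\|^2+2\sqrt s\,\|\x_U\|\|\x_X\|+a\|\x_X\|^2+t\|\x\|^2\\
&\leq\left(\frac2{\sqrt h}+\frac1{\sqrt h}+\frac1h+\frac1{h^2}\right)\x^\top\W_t\x .
\end{align*}
All remaining eigenvalues have modulus at most $(3+o(1))/\sqrt a$. For large $a$, the two eigenvalues found above are hence $\lambda_1(t)$ and $\lambda_{n-1}(t)$.

It follows that $r_0=(4+o(1))/\sqrt a$, that $2(\varsigma-1)=-\phi(0)>0$, and that $t^\star$ is the zero of $\phi$ in $(0,1/h)$. By \eqref{eq:slope}, $t^\star\geq2(\varsigma-1)ah/3$. The other claims follow from $\gamma\leq17h$, which gives $\gamma/r_0^2\leq(17/16+o(1))ah$ and $\gamma^2\leq289h^2$.
\end{proof}

\subsection{Topologies with the Slowest Convergence}

\begin{Prop}\label{prop:rate}
\leavevmode
\begin{itemize}
\item[(i)] For all integers $1\leq j\leq d\leq k$, there are connected non-complete graphs with $\varsigma>1$, $d_m=d$, $\gamma_b\to k$ and $\lambda_1^\nl\to j/d$, along which the second inequality in \eqref{eq:sparse} tends to equality. If $j=d$, so do the first inequality in \eqref{eq:sparse} and the bound $T^\star\leq(1+\sqrt\chi)T_\nl$. For $j=d=k=1$ the graphs are stars, and $T^\star-T_\nl\to1$.
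\item[(ii)] The maximum of $T^\star/T_\nl$ over connected non-complete graphs on $n$ nodes is $(1+o(1))\sqrt n/2$.
\end{itemize}
\end{Prop}

\begin{proof}
(i) Take the complete bipartite graph $K_{k,N}$, and call the nodes on the side of size $k$ hubs. Add a clique on $d-j+1$ nodes, and join each of them to $j$ hubs. Let $N\to\infty$. Every edge has a non-hub endpoint, of degree at most $k$, so $kN/(k+N)\leq\gamma_b\leq k$.

For bounded $t\geq0$, the block of $\Sm_t$ between the clique and the hubs has norm $O(N^{-1/2})$. The clique block has the eigenvalue $(d-j+t)/(d+t)$ and, if $j<d$, the eigenvalue $(t-1)/(d+t)$. In the block of $K_{k,N}$, the diagonal entries equal $t/(k+t)$ on the large side and tend to zero on the hubs. Its off-diagonal block has rank one, with squared norm tending to $k/(k+t)$. The eigenvalues of this block therefore tend to $1$ (once), $-k/(k+t)$, $t/(k+t)$ and possibly $0$. Consequently, locally uniformly in $t\geq0$,
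\[
\lambda_1(t)\to\frac{d-j+t}{d+t},\qquad\lambda_{n-1}(t)\to-\frac k{k+t}.
\]
Thus $\alpha\to1-j/d$ and $\beta\to1$. By \eqref{eq:balance}, $(t^\star,r^\star)$ tends to the solution of $t=d\,f(r)=k(1-r)/r$ with $t>0$. This is equality in the second part of \eqref{eq:sparse}. If $j=d$, then $t=\sqrt{kd}$ and $1/(1-r)=1+\sqrt{k/d}$, while $T_\nl\to1$.

(ii) The upper bound is in Thm.~\ref{thm:rate}. For the lower bound, attach one leaf to a complete bipartite graph on $n-1$ nodes whose sides differ in size by at most one. Then $\beta=1$, $d_m=1$, and the average degree is $\bar d=(1+o(1))n/2$. The matrix $\Sm_0$ differs by $O(n^{-1/2})$ in norm from a matrix with only one positive eigenvalue. Hence $\alpha\to0$ and $T_\nl\to1$.

The vector equal to $\pm1$ on the two color classes has Rayleigh quotient $(t-\bar d)/(t+\bar d)$, so $1-r^\star\leq2t^\star/\bar d$. By \eqref{eq:balance}, $1-r^\star\leq1/(1+t^\star)$. Multiplying the two inequalities gives $T^\star\geq\sqrt{\bar d/2}=(1+o(1))\sqrt n/2$.
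\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the PP scheme with a common penalty on connected non-complete graphs, the optimal penalties and rates compatible with the extreme eigenvalues and the degree ratio have been determined, up to scaling and limits. Once the density is taken into account, the maximum degree is no longer needed. The ratio of $\rho^\star$ to $\varsigma-1$ is at most of order $\gamma^2$, and this order occurs. On networks of bounded density, the optimal relaxation time exceeds the inverse spectral gap by at most an additive constant.

Three questions remain open here: the best constant in front of $\gamma^2$, the attainable set when the degrees are fixed and small, and the extension to measurements with unequal weights.

\end{document}
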